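# How Many Targets Does an Infinite-Armed Bandit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infinite-armed Bernoulli bandit with horizon $n$, testing each arm against two targets is asymptotically optimal when the prior on the mean rewards has a power-law tail at 1. We ask how many targets are needed without this assumption. We first find the optimal regret, with its exact constant, for every prior that has 1 in its support and no atom there. We then prove that $k_n$ targets attain this regret for all such priors if and only if $k_n\ge\log^* n-O(1)$. With a fixed number $k$ of targets, the worst-case ratio to the optimal regret is equivalent to $\sqrt{\frac12\log_k n}$, where $\log_k$ is the $k$-fold iterated logarithm. The ratio becomes $\log_k n/\log_{k+1}n$ if the first target is checked at the first failure. Better arms can even hurt: improving an arbitrarily small fraction of uniformly distributed arms can raise the regret of the best two-target algorithm from $\sqrt{2n}$ to $\sqrt{n\log\log n}$, and this is the worst possible increase.

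## 1 Introduction

**Motivation.** The algorithm of Bonald and Proutière [3] judges an arm only twice, at its first failure and at its $m$-th failure. An arm that survives both tests is kept for good. For uniformly distributed mean rewards, the first test alone gives a regret of $2\sqrt n$ [2]. The second brings it down to $\sqrt{2n}$, which no algorithm can beat. Two tests remain optimal for every prior with a power-law tail at 1, whatever the exponent.

Why two? The number could be a feature of Bernoulli rewards, with one test to remove bad arms and one to select a good arm. It could also be a feature of power laws. We show that the second explanation is correct, and we compute what each additional target is worth.

**Overview of the results.** Let $p$ be the failure probability of a random arm, and let $\lambda_n$ solve $nE(\lambda_n-p)^+=1$. The targets may be tuned to both the prior and the horizon.

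- For every prior whose support contains the mean reward 1, with no atom there, the optimal regret is equivalent to $n\lambda_n$ (Theorem 1). No regularity is required.
- Among priors that stochastically dominate the uniform prior, the worst regret with $k$ targets is equivalent to $\sqrt{n\log_k\sqrt n}$. One fixed prior, arbitrarily close to the uniform, attains this value infinitely often for every $k$. Its optimal regret is at most $(1+o(1))\sqrt{2n}$ (Theorem 2).
- A number $k_n$ of targets is asymptotically optimal for all the priors of Theorem 1 if and only if $\log^*n-k_n$ is bounded above (Theorem 3).
- Over all priors, $k$ targets lose a factor equivalent to $\sqrt{\frac12\log_kn}$. The factor is $\log_kn/\log_{k+1}n$ if the first test occurs at the first failure, as in [2, 3] (Theorem 4).

The lower bounds also cover algorithms that randomize, adapt their tests to past observations and recall discarded arms.

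The obstruction comes from *decoys*: fairly common arms whose failure probability $y$ is small, but not small enough. Informally, a first run of length $t$ lets through a fraction $e^{-yt}$ of the decoys. The second test can then afford about $e^{yt}$ failures per arm, the third exponentially more, and so on. Removing the decoys in $k$ tests thus requires $yt\approx\log_k\sqrt n$. Under a nearly uniform prior, the player pays either $t$ to find a good arm or $ny$ to settle for a decoy. The worst $y$ makes these two costs equal.

**Related work.** Berry et al. [2] introduced the run policies, which have one target. Bonald and Proutière [3] obtained the optimal regret when $P(p\le x)\sim\alpha x^\beta$ as $x\to0$. Chan and Hu [5] extended this to more general rewards, with an algorithm that monitors the arm continuously. The threshold $\lambda_n$ appears in both papers, and [5] identifies $n\lambda_n$ as the regret of an idealized algorithm. Both prove optimality under a power-law assumption. Wang, Audibert and Munos [10] also assume polynomial tails. General priors have been studied for pure exploration, for instance in [6]. To our knowledge, the cost of limiting the number of targets has not been determined before.

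The closest phenomenon is due to Agarwal, Agarwal, Assadi and Khanna [1]. They show that finding the most biased of finitely many coins in $r$ rounds costs an $r$-fold iterated logarithm in sample complexity, and that about $\log^*$ rounds remove this cost. We borrow from them the idea of tests whose sizes grow as a tower of exponentials. Gaps between fixed-sample and sequential searches for a rare population are proved in [8, 9]. These lower bounds concern samples whose size is fixed in advance, and they charge for every observation. They do not apply here, since a target stops at a random time and only failures are charged. Our lower bounds rest on a direct change of measure and give exact constants.

## 2 Model

Arm $j=1,2,\ldots$ gives independent Bernoulli rewards with mean $1-p_j$. The failure probabilities $p_j$ are unobserved i.i.d. copies of a random variable $p$. Its distribution function $G(x)=P(p\le x)$ is called the prior. We exclude the case where $p=0$ almost surely. The player knows $G$ and $n$, takes new arms in order, and may randomize or switch arms at any time. The regret $R_n$ is the number of failures in $n$ pulls, and $V_n$ is the infimum of $E(R_n)$ over all algorithms.

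A prior is *admissible* if $G(0)=0$ and $G(x)>0$ for all $x>0$. For any prior, let $\lambda_n$ be the unique solution of
$$nE(\lambda_n-p)^+=1.$$
For admissible priors, $\lambda_n\to0$. Let $\mathcal U$ be the set of priors such that $G(x)\ge x$ on $[0,1]$, that is, whose arms are stochastically at least as good as uniform arms. On $\mathcal U$ we have $n\lambda_n\le\sqrt{2n}$ for $n\ge2$.

We write $P_x,E_x$ for a single arm with failure probability $x$, and $N(t)$ for the number of failures in its first $t$ pulls. With $\mu=tx$, the Chernoff bound states that $P_x(N(t)\ge m)$ for $m\ge\mu$, and $P_x(N(t)\le m)$ for $0<m\le\mu$, are at most
$$e^{-\mu}\Big(\frac{e\mu}{m}\Big)^m\le\exp\Big(-\frac{(m-\mu)^2}{2\max(m,\mu)}\Big).\tag{1}$$
The $k$-fold iterates of the natural logarithm and of the exponential are $\log_k$ and $\exp_k$. We set $\log^*n=\min\{j:\exp_j(1)\ge n\}$. Throughout, $\delta\in(0,\frac1{10}]$.

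## 3 Growing number of targets

### 3.1 The $k$-target algorithm

A *target* is a pair of integers $m\ge1$, $t\ge0$. An arm meets it if $N(t)<m$, that is, if it gives at least $\ell=t-m+1$ successes before its $m$-th failure.

---
**Algorithm 1:** $k$-target algorithm.

**Parameters:** targets $(m_1,t_1),\ldots,(m_k,t_k)$ with $m_1<\cdots<m_k$.

Start with arm 1. At each of the $n$ steps:

1. Pull the current arm.
2. If, for some $i$, this pull is the $m_i$-th failure of the arm and the arm has been pulled at most $t_i$ times, replace it with a new arm.

---

The algorithm of [3] is the case $k=2$, $m_1=1$. Let $V_n^k$ be the infimum of $E(R_n)$ over algorithms with at most $k$ targets. Let $W_n^k$ be the same infimum under the constraint $m_1=1$. Thus $V_n\le V_n^k\le W_n^k$.

Let $A_i=\{N(t_i)<m_i\}$ and define
$$a_1(x)=P_x(A_1),\qquad a(x)=P_x(A_1\cap\cdots\cap A_k),$$
$$c(x)=\sum_{i=1}^km_iP_x(A_1\cap\cdots\cap A_{i-1}\cap A_i^c).$$
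The first lemma is a form of the renewal bound of [3].

**Lemma 1** *If $Ea(p)>0$, then*
$$E(R_n)\le\frac{Ec(p)+nE[p\,a(p)]}{Ea(p)}.\tag{2}$$
*In particular, $E(R_n)\le n\Lambda$ whenever $Ec(p)\le nE[(\Lambda-p)a(p)]$.*

*Proof.* Give each arm an infinite sequence of rewards, and let $J$ be the first arm that meets all the targets. Before being discarded, the arms preceding $J$ produce $Ec(p)/Ea(p)$ failures in expectation. Given $p=x$, conditioning on a failure at a given pull cannot increase the probability of meeting all the targets. Hence the first $n$ pulls of arm $J$ produce at most $nE[p\,a(p)]/Ea(p)$ failures in expectation. This proves (2). The last condition of the lemma forces $Ea(p)>0$, since otherwise $Ec(p)\ge1$. $\square$

The next lemma builds targets $2,\ldots,k$ from the first one. Each new target is exponentially longer than the previous one and tolerates a slightly higher failure rate. Whatever its parameter, an arm is then unlikely to meet one of these targets and miss the next.

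**Lemma 2** *Let $k\ge2$, $u\ge u_0:=10^4\delta^{-3}$ and $0<b\le1/(1+\delta)$. Any target $(m_1,t_1)$ with $m_1\le u$ can be completed into a $k$-target algorithm such that:*

1. *$a(x)\ge(1-\delta)a_1(x)$ for $x\le b$;*
2. *$c(x)\le m_1+\delta+5000\,\delta^{-2}u\,a_1(x)1_{\{x>b\}}$ for all $x$;*
3. *$x\,a(x)\le2b/\exp_{k-1}(u)^2$ for $x\ge(1+\delta)b$.*

*The added targets depend only on $\delta,u,b$.*

*Proof.* Set $u_2=u$, $z_1=b$ and, for $i\ge2$,
$$u_{i+1}=e^{u_i},\qquad\eta_i=\delta2^{-i},\qquad z_i=(1+\eta_i)z_{i-1},$$
$$m_i=\Big\lceil\frac{256u_i}{\eta_i^2}\Big\rceil,\qquad t_i=\Big\lceil\frac{(1-\eta_i/4)m_i}{z_{i-1}}\Big\rceil.$$
The $m_i$ are increasing, and $z_i\le e^{\delta/2}b\le(1+\delta)b$.

If $x\le z_{i-1}$, then $t_ix\le(1-\eta_i/4)m_i+1\le(1-\eta_i/8)m_i$. If $x\ge z_i$, then $t_ix\ge(1+\eta_i/2)m_ix/z_i$, so that $1-m_i/(t_ix)\ge\eta_i/3$. By (1), for $i\ge2$,
$$P_x(A_i^c)\le e^{-2u_i}\ \text{ for }x\le z_{i-1},\qquad P_x(A_i)\le e^{-2u_ix/z_i}\ \text{ for }x\ge z_i.\tag{3}$$
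Since $u_{i+1}\ge8u_i$, we also have
$$\sum_{i\ge2}\frac{m_i}{u_i^2}\le\frac{257}{\delta^2}\sum_{i\ge2}\frac{4^i}{u_i}\le\frac{257\cdot32}{\delta^2u}\le\delta.\tag{4}$$

By Harris's inequality [7], decreasing events of independent variables are positively correlated. Hence $a(x)\ge\prod_iP_x(A_i)$, and claim 1 follows from (3) and (4).

For claim 2, we use $c(x)\le m_1+\sum_{i=2}^km_iP_x(A_{i-1}\cap A_i^c)$. If $x\le z_{i-1}$, the $i$-th probability is at most $P_x(A_i^c)\le u_i^{-2}$. If $x>z_{i-1}$ and $i\ge3$, it is at most $P_x(A_{i-1})\le u_i^{-2}$. These terms sum to at most $\delta$ by (4). The remaining case is $i=2$ and $x>b$. There the term is at most $m_2a_1(x)$, and $m_2\le5000\,\delta^{-2}u$.

Finally, $x\,a(x)\le xe^{-2u_kx/z_k}\le z_ke^{-2u_k}$ for $x\ge z_k$. Since $e^{u_k}=\exp_{k-1}(u)$, this gives claim 3. $\square$

### 3.2 Regret analysis

**Proposition 1** *Let $k\ge2$, $u\ge u_0$ and $\lambda_n\le\frac12$. If*
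$$\exp_{k-1}(u)\ge n\lambda_n\qquad\text{and}\qquad u\,E(1-p)^{\lfloor\delta/\lambda_n\rfloor}\le\frac{\delta^3}{5000},$$
*then $W_n^k\le(1+7\delta)n\lambda_n$.*

*Proof.* Apply Lemma 2 to the target $(1,\lfloor\delta/\lambda_n\rfloor)$ with $b=\lambda_n$, and let $\Lambda=(1+7\delta)\lambda_n$. By claim 2, $Ec(p)\le1+2\delta$. For $x\le\lambda_n$, we have $a(x)\ge(1-\delta)^2$ and $\Lambda-x\ge(1+7\delta)(\lambda_n-x)$. For $x>\Lambda$, claim 3 gives $nx\,a(x)\le2/u\le\delta$. Therefore
$$nE[(\Lambda-p)a(p)]\ge(1-2\delta)(1+7\delta)-\delta\ge1+2\delta,$$
and Lemma 1 applies. $\square$

For a power law, $E(1-p)^{\lfloor\delta/\lambda_n\rfloor}$ decays polynomially in $n$. One can then take $u=\log n$ and $k=2$, which explains why two targets suffice in [3]. In general, this expectation may tend to 0 very slowly.

**Corollary 1** *Consider priors $G_n$, possibly depending on $n$, such that $\lambda_n\to0$ and $G_n(K\lambda_n)\to0$ for every $K>0$. If $\log^*n-k_n$ is bounded above, then $W_n^{k_n}\le(1+o(1))n\lambda_n$.*

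*Proof.* Suppose that $k_n\ge\log^*n-d$ for an integer $d\ge0$. Fix $\delta$ and let $u=\max(u_0,\exp_{d+1}(1))$. Then $\exp_{k_n-1}(u)\ge n$. Moreover, for every $K$,
$$E(1-p)^{\lfloor\delta/\lambda_n\rfloor}\le G_n(K\lambda_n)+e^{-K(\delta-\lambda_n)},$$
so the left-hand side tends to 0. Proposition 1 applies for large $n$, and $\delta$ is arbitrary. $\square$

### 3.3 Lower bound

We first define the wider class of algorithms to which our lower bounds for $k$ targets will apply. A *block* with parameters $m,t\ge1$ pulls one arm until it has produced $m$ further failures or $t$ further pulls, whichever comes first. An algorithm has *$k$ looks* if it is a sequence of blocks in which no arm receives more than $k+1$ blocks. The arm and the parameters of each block may depend on the whole past and on internal randomness. A $k$-target algorithm has $k$ looks, its last block being the exploitation. The anytime algorithm of [3] has two looks.

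A *rule* is a non-randomized stopping time $\tau\in\{1,\ldots,n\}$ for the rewards of a single arm. It has $k$ looks if it consists of at most $k+1$ blocks, each determined by the rewards of the previous ones. The following reduction to a one-armed problem is classical in spirit [4, 11].

**Lemma 3** *If $E[(p-\Lambda)\tau]\ge0$ for every rule, then $V_n\ge n\Lambda$. If this holds for every rule with $k$ looks, then $E(R_n)\ge n\Lambda$ for every algorithm with $k$ looks. The latter remains true if, for both rules and algorithms, the first block of each arm is required to have $m=1$.*

*Proof.* Let $\tau_j$ be the number of pulls of arm $j$. Then
$$E(R_n)-n\Lambda=\sum_{j=1}^nE[(p_j-\Lambda)\tau_j].$$
Fix $j$, and condition on the internal randomness and on the reward sequences of the other arms. These are independent of arm $j$. Then either $\tau_j$ is identically 0 or it is a rule. Its blocks are those of the algorithm, with $t$ capped at the remaining time. Each term of the sum is thus non-negative. $\square$

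**Proposition 2** *For any prior, if $0<\Lambda\le(1-3\delta)\lambda_n$ and $G(\Lambda/\delta)\le\delta$, then $V_n\ge n\Lambda$.*

*Proof.* The second assumption implies $\Lambda<1$. Let $\tau$ be a rule, let $s$ be its value when all rewards are successes, and let $\pi=1-(1-\Lambda)^s$. The rule cannot stop before the earlier of time $s$ and the first failure. Hence, for $x>\Lambda$,
$$E_x\tau\ge\frac{1-(1-x)^s}{x}\ge\frac\pi x.$$
For $x\le\Lambda$, a failure occurs in the first $s$ pulls with probability at most $\pi$. Since $s(1-\Lambda)^s\le\sum_{i<s}(1-\Lambda)^i=\pi/\Lambda$, we get
$$E_x\tau\le s(1-\pi)+n\pi\le\Big(\frac1\Lambda+n\Big)\pi.$$
It follows that
$$\frac1\pi E[(p-\Lambda)\tau]\ge E\Big[1-\frac\Lambda p;\,p>\Lambda\Big]-\frac{E(\Lambda-p)^+}\Lambda-nE(\Lambda-p)^+.$$
The first term on the right is at least $(1-\delta)^2$. The second is at most $G(\Lambda)\le\delta$. By convexity, the third is at most $\Lambda/\lambda_n\le1-3\delta$. The right-hand side is therefore non-negative, and Lemma 3 applies. $\square$

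**Theorem 1** *For every admissible prior, $V_n\sim n\lambda_n$.*

*Proof.* We have $\lambda_n\to0$ and $G(K\lambda_n)\to G(0)=0$ for every $K$. Corollary 1 gives the upper bound. Proposition 2 with $\Lambda=(1-3\delta)\lambda_n$ gives the lower bound. $\square$

## 4 Limited number of targets

### 4.1 Regret analysis

When $k$ is fixed, the first target must remove enough decoys for the other $k-1$ targets to finish the job.

**Lemma 4** *Let $k\ge1$, and let $L$ be large enough, depending only on $\delta$. Let $0<b\le1/(1+\delta)$ satisfy $nb\le L\exp_k(L)$. Consider a target with $m_1\le L$ such that*
$$a_1(x)\le e^{-(1+\delta)Lx/b}\quad\text{for all }x\ge b.\tag{5}$$
*It can be completed into a $k$-target algorithm such that $E(R_n)\le(1+\delta)nb$ for every prior satisfying*
$$nE[(b-p)^+a_1(p)]\ge(1+5\delta)m_1.\tag{6}$$

*Proof.* Let $\Lambda=(1+\delta)b$. If $k=1$, then $c\le m_1$, and for $x>\Lambda$ we have $nx\,a(x)\le nbe^{-(1+\delta)L}\le Le^{-\delta L}\le\delta$.

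If $k\ge2$, use Lemma 2 with $u=e^L$. Then $c\le m_1+\delta+5000\,\delta^{-2}e^{-\delta L}\le m_1+2\delta$, and for $x>\Lambda$ we have $nx\,a(x)\le2L/\exp_k(L)\le\delta$.

In both cases $a\ge(1-\delta)a_1$ on $[0,b]$, so that
$$nE[(\Lambda-p)a(p)]\ge(1-\delta)(1+5\delta)m_1-\delta\ge m_1+2\delta.$$
Lemma 1 concludes the proof. $\square$

**Proposition 3** *Fix $k\ge1$. For each $n$, there is a $k$-target algorithm with $m_1=1$ such that*
$$\sup_{G\in\mathcal U}E(R_n)\le(1+o(1))\sqrt{n\log_k\sqrt n}.$$

*Proof.* Take $L=\log_k\sqrt n$, $b=(1+4\delta)\sqrt{L/n}$, $m_1=1$ and $t_1=\lceil(1+\delta)L/b\rceil$. Then $a_1(x)=(1-x)^{t_1}$ satisfies (5). The function $(b-x)^+a_1(x)$ is non-increasing. Hence, for all $G\in\mathcal U$,
$$nE[(b-p)^+a_1(p)]\ge n\int_0^1(b-x)(1-x)^{t_1}dx=\frac n{t_1+1}\Big(b-\frac1{t_1+2}\Big).$$
The right-hand side tends to $(1+4\delta)^2/(1+\delta)>1+5\delta$. Lemma 4 thus applies for large $n$, and we let $\delta$ tend to 0 slowly. $\square$

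### 4.2 Lower bound

The key fact is that a rule which is cheap on decoys can play a better arm for a long time only if its *first* block is long. For a rule with $k$ looks, let $T_i$ be the number of pulls at the end of block $i$, with $T_i=\tau$ if there are fewer than $i$ blocks. By Wald's identity, a block with parameters $m,t$ has mean length
$$\frac1xE_x\min(m,N(t))\tag{7}$$
under $P_x$. The expectation in (7) is non-decreasing in $x$.

**Lemma 5** *Let $k\ge1$, and let $L$ be large enough, depending only on $\delta$. Assume that $0<y\le\delta/5$ and $ny\ge\exp_k(L)$, and let $T=\lfloor(1-\delta)L/y\rfloor$. Any rule with $k$ looks such that $yE_y\tau\le L^3$ satisfies*
$$E_x\tau\le nP_x(T_1>T)+\frac{2n}{L^2}\qquad\text{for all }x\in[y/L^2,y].$$

*Proof.* Let $s_1=(1-\delta)L$ and $s_{i+1}=e^{(1+\delta/2)s_i}$, so that $s_{i+1}\ge2s_i$. For large $L$, induction on $i$ gives
$$s_{i+1}\le\exp_i(L)^{1-\delta/2}\le(1-\delta)\exp_i(L).$$
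In particular, $s_{k+1}/y\le ne^{-\delta L/2}\le n/L^2$.

Consider a history of the first $i$ blocks such that $yT_i\le s_i$. Since $x\le y$, its likelihood under $P_x$ exceeds that under $P_y$ by a factor of at most
$$(1-y)^{-s_i/y}\le e^{(1+\delta/4)s_i}.$$
Given this history, (7) shows that the mean length of the next block under $P_x$ is at most $y/x\le L^2$ times its mean length under $P_y$. Summing over histories,
$$E_x\big[y(T_{i+1}-T_i);\,yT_i\le s_i\big]\le L^2e^{(1+\delta/4)s_i}\,yE_y\tau\le L^5e^{(1+\delta/4)s_i}.$$
Since $s_{i+1}-s_i\ge s_{i+1}/2$, Markov's inequality gives
$$P_x(yT_i\le s_i,\ yT_{i+1}>s_{i+1})\le2L^5e^{-\delta s_i/4}.$$
As $s_i\ge2^{i-1}(1-\delta)L$, these bounds sum over all $i\ge1$ to at most $L^{-2}$ when $L$ is large. Outside these events and the event $\{T_1>T\}$, we have $\tau=T_{k+1}\le s_{k+1}/y\le n/L^2$. On them, we use $\tau\le n$. $\square$

**Proposition 4** *Let $k\ge1$ and $h\in(0,\frac1{10}]$, and let $L$ be large enough, depending only on $\delta$ and $h$. Let $0<y\le\delta h$ satisfy $ny\ge\exp_k(L)$. Assume that the prior has a density at most $L/(ny^2)$ on $[0,y)$, and that*
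$$P(p=y)\ge1/L,\qquad P(p<h)\le\delta.$$
*Then every algorithm with $k$ looks satisfies $E(R_n)\ge(1-5\delta)ny$.*

*Proof.* Let $\Lambda=(1-5\delta)y$. For a rule with $k$ looks, define its benefit and its cost by
$$B=E[(\Lambda-p)^+\tau],\qquad C=E[(p-\Lambda)^+\tau].$$
By Lemma 3, it is enough to derive a contradiction from $C<B$. We have
$$B\le(1-5\delta)\frac L{ny}\int_0^yE_x\tau\,dx\le L\qquad\text{and}\qquad C\ge\frac{5\delta}L\,yE_y\tau.$$
Thus $C<B$ implies $yE_y\tau\le L^3$. Using Lemma 5 for $x\ge y/L^2$ and $\tau\le n$ for smaller $x$, we get
$$B\le(1-5\delta)\frac Ly\int_0^yP_x(T_1>T)\,dx+\frac3L.\tag{8}$$
Let $m,t$ be the parameters of the first block. If $t\le T$, then $B\le3/L$. Since $\tau\ge1$, we also have $C\ge(1-\delta)(h-y)\ge h/2$, a contradiction for large $L$.

Now assume that $t>T$, and let $m'=\min(m,\lceil L\rceil)$. We have $P_x(T_1>T)=P_x(N(T)<m)$. When $x$ is uniform on $[0,1]$, the variable $N(T)$ is uniform on $\{0,\ldots,T\}$. Hence
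$$\int_0^yP_x(T_1>T)\,dx\le\min\Big(y,\frac m{T+1}\Big)\le\frac{m'y}{(1-\delta)L},$$
and (8) yields
$$B\le(1-4\delta)m'+3/L\le(1-3\delta)m'.$$
For $x\ge h$, we have $Tx\ge8L$, so that $P_x(N(T)\ge m')\ge1-\delta$ by (1). By (7), $xE_x\tau\ge(1-\delta)m'$. Moreover, $x-\Lambda\ge(1-\delta)x$ and $P(p\ge h)\ge1-\delta$. Therefore
$$C\ge(1-\delta)^3m'\ge(1-3\delta)m'\ge B,$$
again a contradiction. $\square$

Decoys can be placed at infinitely many scales within one prior.

**Lemma 6** *Let $n_j,k_j\ge1$ be integers such that the numbers $L_j=\log_{k_j}\sqrt{n_j}$ satisfy $L_1\ge10$ and $L_{j+1}\ge2n_j^2$. There is an admissible prior in $\mathcal U$, within total variation distance $2/L_1$ of the uniform prior, under which all algorithms with $k_j$ looks satisfy*
$$E(R_{n_j})\ge(1-o(1))\sqrt{n_jL_j}\qquad\text{as }j\to\infty.$$

*Proof.* Let $y_j=\sqrt{L_j/n_j}$ and $I_j=[y_j,2/L_j]$. Since $n_j\ge e^{2L_j}\ge L_j^3$, the interval $I_j$ has length at least $1/L_j$. The intervals are disjoint, because $2/L_{j+1}\le n_j^{-2}<y_j$.

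Take $U$ uniform on $[0,1]$. Set $p=y_j$ if $U\in I_j$ for some $j$, and $p=U$ otherwise. Then $0<p\le U$ almost surely, and $P(p\ne U)\le2/L_1$. This defines the prior $G$.

Let $G_j$ be the prior obtained by collapsing only $I_1,\ldots,I_j$. The first $n_j$ arms under $G$ and $G_j$ can be coupled so as to differ with probability at most $1/n_j$. The two expected regrets at horizon $n_j$ thus differ by at most 1.

Given $\delta$, fix $i$ such that $y_i\le\delta$ and let $h=y_i$. Under $G_j$ with $j\ge i$, we have $P(p<h)=h\le\delta$ and $P(p=y_j)\ge1/L_j$. The density on $[0,y_j)$ is $1=L_j/(n_jy_j^2)$. Moreover, $n_jy_j\ge\sqrt{n_j}=\exp_{k_j}(L_j)$. For large $j$, Proposition 4 gives the bound $(1-5\delta)\sqrt{n_jL_j}$ under $G_j$. $\square$

**Theorem 2** *For every $k\ge1$,*
$$\sup_{G\in\mathcal U}V_n^k\ \sim\ \sup_{G\in\mathcal U}W_n^k\ \sim\ \sqrt{n\log_k\sqrt n}.$$
*Moreover, arbitrarily close to the uniform prior in total variation, there is an admissible prior in $\mathcal U$ such that*
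$$\limsup_{n\to\infty}\frac{V_n}{\sqrt{2n}}\le1\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{V_n^k}{\sqrt{n\log_k\sqrt n}}=1\quad\text{for every }k\ge1.$$

*Proof.* The upper bounds follow from Proposition 3 and Theorem 1. For the first lower bound, let $L=\log_k\sqrt n$ and $y=\sqrt{L/n}$. Starting from the uniform prior, move the mass of $[y,2/L]$ to $y$, and apply Proposition 4 with $h=\delta$. For the second, apply Lemma 6 to a sequence $k_j$ that takes every value infinitely often, choosing $n_1,n_2,\ldots$ successively large enough. $\square$

**Theorem 3** *Let $k_n\ge1$ be integers. If $\log^*n-k_n$ is bounded above, then $V_n^{k_n}\sim W_n^{k_n}\sim V_n$ for every admissible prior. Otherwise, there is an admissible prior such that*
$$\limsup_{n\to\infty}V_n^{k_n}/V_n=+\infty.$$

*Proof.* The first claim follows from Corollary 1 and Theorem 1.

For the second, note that $\log^*\sqrt n\ge\log^*n-1$, so that $d_n=\log^*\sqrt n-k_n$ is unbounded above. When $d_n\ge1$, we have $\log_{k_n}\sqrt n>\exp_{d_n-1}(1)$. Some subsequence of $(n,k_n)$ therefore satisfies the assumptions of Lemma 6. Along it, the resulting prior has $V_n^{k_n}/\sqrt n\to\infty$, while $V_n\le(1+o(1))\sqrt{2n}$ by Theorem 1. $\square$

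## 5 Worst case over all priors

On $\mathcal U$, checking the first target at the first failure costs nothing in the worst case. Over all priors, it roughly squares the loss.

**Theorem 4** *For every $k\ge1$, with suprema taken over all priors,*
$$\sup_G\frac{V_n^k}{V_n}\sim\sqrt{\frac{\log_kn}2}\qquad\text{and}\qquad\sup_G\frac{W_n^k}{V_n}\sim\frac{\log_kn}{\log_{k+1}n}.$$

In particular, the optimally tuned algorithm of [3] has a worst-case ratio equivalent to $\log\log n/\log\log\log n$. The next two subsections prove the theorem.

### 5.1 Regret analysis

Let $L=\log_kn$ and $\lambda=\lambda_n$. We first show that, uniformly over priors,
$$V_n^k\le(1+o(1))\sqrt{L/2}\;n\lambda,\qquad W_n^k\le(1+o(1))\frac L{\log L}\,n\lambda.\tag{9}$$
In both cases we use Lemma 4 with $b=r\lambda$ for a suitable $r$, and then let $\delta\to0$. We may assume that $(1+\delta)b\le1$, since the bound $(1+\delta)nb$ is trivial otherwise. Then $nb\le\exp_k(L)$ and $\lambda\le1/r$.

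*First bound of (9).* Take
$$r=(1+4\delta)\sqrt{L/2},\qquad t_1=\lceil(1+2\delta)L/b\rceil,\qquad M=\lceil t_1\lambda\rceil.$$
Then $M\sim t_1\lambda\sim(1+2\delta)L/r$, which is of order $\sqrt L$. By Jensen's inequality,
$$\sum_{m=1}^MP_x(N(t_1)<m)=E_x(M-N(t_1))^+\ge t_1(\lambda-x)^+.$$
The integral of the right-hand side over $x\le\lambda$, against the prior, is $t_1/n$. Since $\sum_{m\le M}m=M(M+1)/2$, some choice of $m_1\le M$ satisfies
$$nE[a_1(p);\,p\le\lambda]\ge\frac{2t_1m_1}{M(M+1)}.$$
For this choice,
$$\frac n{m_1}E[(b-p)^+a_1(p)]\ge\frac{2(r-1)t_1\lambda}{M(M+1)}\longrightarrow\frac{(1+4\delta)^2}{1+2\delta}>1+5\delta,$$
which gives (6). For $x\ge b$, the mean $\mu=t_1x$ is at least $(1+2\delta)Lx/b$. Thus $M/\mu\to0$ uniformly, and (1) gives $a_1(x)\le e^{-\mu}(e\mu/M)^M=e^{-(1-o(1))\mu}$. This proves (5).

*Second bound of (9).* Take $r=(1+3\delta)L/\log L$, $m_1=1$ and $t_1=\lceil(1+\delta)L/b\rceil$. Then (5) holds. Since $b-x\ge r(\lambda-x)$,
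$$nE[(b-p)^+a_1(p)]\ge r(1-\lambda)^{t_1}\ge rL^{-\frac{1+\delta}{1+3\delta}-o(1)}\longrightarrow\infty,$$
which gives (6).

*Comparison with $V_n$.* Let $w=\inf\{x:G(x)>\delta\}$, so that $G(w)\ge\delta$. By Proposition 2,
$$V_n\ge n\min\big((1-3\delta)\lambda,\ \delta w\big).$$
If the first term is the minimum, (9) gives the required ratios up to a factor $1/(1-3\delta)$. Otherwise $V_n\ge\delta nw$, and we show that a single target $(1,t)$ already has a bounded ratio. Let $\varphi(t)=E(1-p)^t$. By (2),
$$W_n^1\le\frac{1-\varphi(t)+nE[p(1-p)^t]}{\varphi(t)}.$$

If $nw\ge1$, take $t=\lfloor1/(2w)\rfloor$. Then $\varphi(t)\ge\delta/2$ and $x(1-x)^t\le1/(t+1)\le2w$. Hence $W_n^1\le6nw/\delta\le6V_n/\delta^2$.

If $nw<1$, take $t=n\ge2$. Then $\varphi(n)\ge\delta/4$ and $nx(1-x)^n\le1-(1-x)^n$, so that $W_n^1\le8(1-\varphi(n))/\delta$. Now, given its internal randomness, any algorithm avoids all failures with probability $\prod_j\varphi(s_j)$, for some integers $s_j$ summing to $n$. This product is at most $\varphi(n)$, because $\varphi(s)\le\varphi(n)^{s/n}$ for $s\le n$. Hence $V_n\ge1-\varphi(n)$ and $W_n^1\le8V_n/\delta$.

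Letting $n\to\infty$ and then $\delta\to0$ proves both upper bounds of Theorem 4.

### 5.2 Lower bound

Let $y=1/\log n$, and now let $L=\log_k(ny)$, so that $L\sim\log_kn$. We use two priors. Each has a vanishing mass below $y$, a mass $1/L$ at $y$, and its remaining mass at 1.

*First ratio.* Give $[0,y)$ the constant density $L/(ny^2)$. Then $\lambda_n=y\sqrt{2/L}$, and Corollary 1 shows that $V_n\le(1+o(1))ny\sqrt{2/L}$. Proposition 4 with $h=\frac1{10}$ gives $V_n^k\ge(1-o(1))ny$. The ratio is thus at least $(1-o(1))\sqrt{L/2}$.

*Second ratio.* Let $r=(1-2\delta)L/\log L$ and $z=y/r$. Below $y$, put a single atom of mass $1/(\delta nz)$ at $z$. Then $\lambda_n=(1+\delta)z$, and Corollary 1 gives $V_n\le(1+\delta+o(1))nz$.

Let $\Lambda=(1-\delta)y$, and consider a rule with $k$ looks whose first block has $m=1$. Define $B$ and $C$ as in the proof of Proposition 4, and suppose that $C<B$. For large $n$,
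$$B\le\frac r\delta\,\frac{E_z\tau}n\le L\qquad\text{and}\qquad C\ge\frac\delta L\,yE_y\tau,$$
so that $yE_y\tau\le L^3$ and Lemma 5 applies at $x=z$. We have $P_z(T_1>T)\le e^{-zT}$ and $zT\ge(1+\delta)\log L-1$. Hence
$$B\le\frac r\delta\Big(eL^{-1-\delta}+\frac2{L^2}\Big)\longrightarrow0.$$
But $C\ge(1-y)P(p=1)\to1$. Neither bound depends on the rule, so this is a contradiction for large $n$.

By Lemma 3, $W_n^k\ge(1-\delta)ny$. The ratio $W_n^k/V_n$ is therefore at least $(1-\delta)r/(1+\delta+o(1))$. Letting $\delta\to0$ completes the proof of Theorem 4. $\square$

## 6 Conclusion

The regret formula $n\lambda_n$ holds for every admissible prior, but two targets attain it only under some regularity. Without regularity, $\log^*n-O(1)$ targets are necessary and sufficient, and each additional target adds one iteration of the logarithm to the worst-case loss. The first target, which can be chosen rather freely for power laws, is the one that determines this loss.

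The results are asymptotic, and the numerical constants of Lemma 2 are not meant for practical use. Two questions remain open. Proposition 1 gives a sufficient condition for $k$ targets to be optimal for a given prior, and we do not know a necessary and sufficient one. Our lower bounds also hold when the horizon is unknown, but we have not determined the exact constants in that case.
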